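# A Sharp Sample-Size Threshold for Subsampled Natural Gradient Algorithms at Singular Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled natural gradient descent (SNG) reaches high precision with far fewer samples per iteration than parameters. The sketch-and-project explanation of this fact linearizes the ansatz, and so misses the singular solutions created by overparameterization. We determine exactly how many samples SNG needs at a singular solution with quartic growth. Let $s$ be the rank of the model Jacobian at the solution. For nonlinear least squares, SNG with a single i.i.d. mini-batch of size $k$, unit step size, and damping proportional to the sampled residual converges locally linearly **if and only if $k\ge s+1$**. Below this threshold, no choice of step sizes or damping gives linear convergence. SGD with bounded step sizes fails at every sample size. For general strongly convex losses the same threshold holds under squared volume sampling, and i.i.d. sampling succeeds with a sample size independent of the precision. For overparameterized two-layer networks, neither the threshold nor the rate depends on the width.

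## 1 Introduction

Subsampled natural gradient algorithms (Ren & Goldfarb, 2019) are standard for neural network wavefunctions (Chen & Heyl, 2024) and are also effective for physics-informed neural networks (Guzmán-Cordero et al., 2025). They attain accuracies that first-order methods do not, although each step may use a thousand samples to update a million parameters. How many samples does high precision actually require?

Goldshlager, Hu & Lin (2026) approached the small-sample regime by treating SNG as a sketch-and-project method. They replaced i.i.d. sampling by squared volume sampling (SVS), linearized the ansatz at a solution, and proved a linear rate for every sample size. In their model SGD also converges linearly, so the advantage of SNG is a better rate constant. They left open the extensions to a nonlinear ansatz and to other sampling distributions.

Linearization removes a basic feature of overparameterized models. Suppose two neurons represent a feature for which one would suffice. Pulling them apart changes the function only to second order, so the loss is quartic in this direction. The linearized model regards the direction as irrelevant, but the optimizer must still remove the error along it. Degeneracies of this kind make gradient descent sublinear (Zhang et al., 2021; Xu & Du, 2023).

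We show that in their presence the sample size determines whether convergence is linear at all. The transition happens between two consecutive values of $k$, and its location is set by the solution rather than by the parameter count.

| Loss | Algorithm | Sample size | Linear convergence? |
|---|---|---|---|
| Least squares | SNG, i.i.d. | $k\ge s+1$ | Yes (Theorem 4.1) |
| General | SNG, SVS | $k\ge s+1$ | Yes (Theorem 6.2) |
| General | SNG, i.i.d. | $k\ge k_0$ | Yes (Theorem 6.3) |
| General | SNG, i.i.d. or SVS, any tuning | $k\le s$ | No (Theorem 5.1) |
| General | SGD, bounded step sizes | any | No (Theorem 5.1) |

*Table 1. Results at a singular solution whose Jacobian has rank $s$.*

## 2 Contributions

Let $(\Omega,\pi)$ be a probability space. We consider

$$\min_{\theta\in\mathbb R^n}\ \mathcal L(v_\theta),\qquad v_\theta\in L^2(\pi),$$

where $\mathcal L$ is $1$-smooth and $\kappa^{-1}$-strongly convex, with minimizer $v^*$ and $\mathcal L(v^*)=0$. Nonlinear least squares is the case $\mathcal L(v)=\frac12\|v-v^*\|^2$. The error and the solution set are

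$$\varepsilon(\theta)=\|v_\theta-v^*\|,\qquad \Theta^*=\{\theta:\varepsilon(\theta)=0\}.$$

We work near a solution with quartic growth and Jacobian rank $s$.

1. **We prove that $s+1$ independent samples give linear convergence for nonlinear least squares** (Theorem 4.1). One mini-batch supplies the gradient, the preconditioner and the damping. No sampling proxy is used, and every step size in $(0,2)$ works.

2. **We prove that $s$ samples do not** (Theorem 5.1). The lower bound covers every method whose steps are combinations of the sampled Jacobian rows. Such methods need polynomially many iterations to reach an accuracy that one extra sample attains in logarithmically many.

3. **We extend the analysis to general losses.** Under SVS the threshold is again $s+1$, with an explicit rate (Theorem 6.2). Under i.i.d. sampling a fixed sample size suffices (Theorem 6.3).

4. **We verify the hypotheses for two-layer networks of arbitrary width**, with constants independent of the width (Proposition 7.1).

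## 3 Background

### 3.1 Subsampled Natural Gradient Descent

Let $J=J(\theta):\mathbb R^n\to L^2(\pi)$ be the model Jacobian, $J^\top$ its adjoint, and $r=\nabla\mathcal L(v_\theta)$. For a mini-batch $S=(x_1,\dots,x_k)$ and a function $f$, write

$$f_S=k^{-1/2}\big(f(x_1),\dots,f(x_k)\big),$$

and define $J_S\in\mathbb R^{k\times n}$ by $J_Sw=(Jw)_S$. The SNG step is

$$\theta^+=\theta-\eta d,\qquad d=J_S^\top(J_SJ_S^\top+\lambda I)^{-1}r_S,\tag{1}$$

with $d=0$ if $r_S=0$. A fresh mini-batch is drawn at each iteration.

Under *i.i.d. sampling*, $S\sim\pi^k$. Under *SVS*, $S$ has density proportional to $\det(J_SJ_S^\top+\lambda I)$ with respect to $\pi^k$. This is the continuous analogue of the distribution used by Goldshlager, Hu & Lin (2026).

Write $\varepsilon_t=\varepsilon(\theta_t)$. A method **converges linearly at $\bar\theta\in\Theta^*$ with rate $\alpha\in(0,1)$** if the following holds. For every ball $U$ about $\bar\theta$ and every $p>0$, there are a ball $U_0$ about $\bar\theta$ and a constant $B$ such that, for every $\theta_0\in U_0$,

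$$\mathbb P\big(\theta_t\in U\text{ and }\varepsilon_t\le B(1-\alpha)^t\varepsilon_0\text{ for all }t\big)\ge1-p.\tag{2}$$

### 3.2 Singular Solutions

**Assumption 3.1 (Quartic growth).** There are $\rho,K>0$ and $s\ge1$ such that the following hold on a ball about $\bar\theta\in\Theta^*$.

1. The functions $v_\theta(x)$ and $\nabla_\theta v_\theta(x)$ are bounded. The Hessian $\nabla^2_\theta v_\theta(x)$ is continuous in $\theta$ uniformly in $x$, and has operator norm at most $\rho$.
2. $\operatorname{dist}(\theta,\Theta^*)^2\le K\varepsilon(\theta)$.
3. $\operatorname{rank}J(\theta^*)=s$ for every solution $\theta^*$ in the ball.

The second condition says that the loss grows at least like the fourth power of the distance to $\Theta^*$. The third concerns solutions only. At nearby non-solutions the rank can be much larger.

After shrinking the ball, the $s$-th singular value of $J(\theta^*)$ is bounded below. Hence there is a constant $\nu$ with $\|u\|_\infty\le\nu\|u\|$ for all $u\in\operatorname{range}J(\theta^*)$ and all solutions $\theta^*$ in the ball.

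Let $\mathcal T$ be the tangent cone of $\Theta^*$ at $\bar\theta$, that is, the set of limits of $(\theta_j^*-\bar\theta)/\tau_j$ with $\theta^*_j\in\Theta^*$ and $\tau_j\downarrow0$. Always $\mathcal T\subseteq\ker J(\bar\theta)$. We call $\bar\theta$ **singular** if the inclusion is strict.

Several results also require that $s$ random points determine a function in the range of the Jacobian.

**Assumption 3.2 (General position).** There are $q\in(0,1]$ and $M$ such that, for every solution $\theta^*$ near $\bar\theta$,

$$X(S)=\sup_{0\ne u\in\operatorname{range}J(\theta^*)}\frac{\|u\|}{\|u_S\|}\qquad\text{satisfies}\qquad\mathbb E_{S\sim\pi^s}X(S)^q\le M.$$

This assumption is intended for continuous domains. Since $q$ may be arbitrarily small, it holds for all analytic models.

**Proposition 3.3.** Suppose Assumption 3.1 holds, $\Omega$ is a closed cube, $\pi$ has a bounded density, and $v_\theta(x)$ is real-analytic in $(\theta,x)$ near $\{\bar\theta\}\times\Omega$. Then Assumption 3.2 holds.

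The proof is in Appendix A.

### 3.3 Related Works

The closest results at singular solutions use the full loss at every step. Zhang, Fattahi & Zhang (2021) restored linear convergence in overparameterized matrix factorization by damping a preconditioner in proportion to the error. Díaz, Jiang & Labassi (2025) proved linear convergence of a Levenberg–Marquardt method for general composite problems under an alignment condition. Davis, Drusvyatskiy & Jiang (2024) obtained nearly linear convergence of gradient descent using exponentially long steps, and our growth and rank conditions are taken from their work. See also Ahookhosh et al. (2019) and Wang, Charisopoulos & Fazel (2026).

Our damping rule is a sampled version of that of Fan & Yuan (2005). The fact that Newton-type steps halve the error in singular directions is classical (Reddien, 1978; Griewank, 1985; Izmailov et al., 2018).

Linear rates for subsampled Gauss–Newton, sketched Newton–Raphson and nonlinear Kaczmarz methods rely on nondegeneracy conditions, such as lower bounds on singular values of the Jacobian along the iterates (Cai et al., 2019; Yuan et al., 2022; Zhang, Li & Tang, 2022). These conditions fail near a singular solution. To our knowledge, no sample-size threshold at singular solutions has been identified before.

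## 4 One Extra Sample Suffices

**Theorem 4.1 (Linear convergence above the rank).** Consider nonlinear least squares under Assumptions 3.1 and 3.2. Fix any $k\ge s+1$, $\eta\in(0,2)$ and $\ell>0$. Then SNG with i.i.d. sampling and damping $\lambda=\ell\|r_S\|$ converges linearly at $\bar\theta$. The rate depends only on $(k,\eta,\ell,s,\rho,K,\nu,q,M)$.

In particular, the rate involves neither $n$ nor the singular values of the Jacobian.

The threshold has a simple origin. An error of size $\varepsilon$ has a regular part, which lies in the $s$-dimensional range of $J(\theta^*)$ and can be removed by a parameter change of size $\varepsilon$. It also has a singular part, whose removal takes a change of size $\sqrt\varepsilon$. SNG seeks a short step that fits the samples. If $k\le s$, the regular directions alone can fit them, and the long step is almost never taken. With $s+1$ samples this is no longer possible.

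The proof, in Appendix B, uses the sketch-and-project viewpoint. We show that the linear system $Jd=r$ is nearly consistent, with an approximate solution that points along $\theta-\theta^*$. Every mini-batch then acts as a projection and, up to a lower-order term, cannot increase the distance to $\Theta^*$. The error itself can increase greatly on a poorly conditioned mini-batch. We control both quantities through a Lyapunov function built from their fractional powers.

The result is stable under approximate consistency.

**Corollary 4.2 (Convergence to the approximation error).** In Theorem 4.1, run the algorithm with residual $r=v_\theta-b$, where $\|b-v^*\|_\infty\le\zeta$. Then (2) holds up to the first time at which $\varepsilon_t\le A\zeta$, with $A,\alpha,B,U_0$ independent of $b$ and $\zeta$. Thus, with probability at least $1-p$, error $A\zeta$ is reached in $O(\log(2+\varepsilon_0/\zeta))$ iterations.

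## 5 Failure below the Threshold

A *row-space method* is any iteration

$$\theta_{t+1}=\theta_t-J_{S_t}(\theta_t)^\top y_t,$$

where $y_t\in\mathbb R^k$ may depend arbitrarily on the problem, the past and the current mini-batch. This includes SGD and SNG with any step sizes, damping, clipping or line search.

**Theorem 5.1 (Lower bound).** Let Assumption 3.1 hold at a singular solution $\bar\theta$. Consider a row-space method whose mini-batches, while $\theta_t$ is near $\bar\theta$, have conditional density at most $\Lambda$ with respect to $\pi^k$. Suppose that either

- **(i)** $k\le s$ and Assumption 3.2 holds, or
- **(ii)** $k$ is arbitrary and $\|y_t\|\le\Lambda\|r_{S_t}\|$, in which case set $q=1$.

Let $P$ be the orthogonal projector onto $\ker J(\bar\theta)$, and let $h$ be a unit vector with $Ph\notin\mathcal T$. There are a ball $U$ about $\bar\theta$ and constants $c,C>0$ such that, for $\theta_0=\bar\theta+\tau h$ with $\tau>0$ small, all $R\ge\tau$ and all $T\ge1$,

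$$\mathbb P\Big(\exists\,t\le T:\ \varepsilon_t\le c\tau^2,\text{ and }\theta_j\in U,\ \varepsilon_j\le R\text{ for all }j\le t\Big)\le CT\Big(\frac{R^2}{\tau}\Big)^q.$$

In particular, the method does not converge linearly at $\bar\theta$.

The proof is in Appendix C. If $\Theta^*$ is a manifold near $\bar\theta$, the condition on $h$ excludes only a proper linear subspace.

The initial error is $O(\tau)$. A method that keeps its error at this scale therefore needs on the order of $\tau^{-q}$ iterations or more to reach error $c\tau^2$. Theorem 4.1 needs $O(\log(1/\tau))$.

Case (ii) covers SGD and fixed-damping SNG with bounded step sizes, at any sample size. So both ingredients of Theorem 4.1 matter: the mini-batch must exceed the rank, and the damping must vanish with the error.

**Corollary 5.2 (Sharp threshold).** Consider nonlinear least squares at a singular solution satisfying Assumptions 3.1 and 3.2. SNG with i.i.d. sampling, $\eta\in(0,2)$ and $\lambda=\ell\|r_S\|$ converges linearly if and only if $k\ge s+1$.

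## 6 General Losses

For a general loss the system $Jd=r$ need not be nearly consistent, and the coupling between gradient and preconditioner biases the step. SVS removes this bias.

**Lemma 6.1 (Moments under SVS).** Let $\Sigma=J^\top J$ have eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and put $T_s=\sum_{i>s}\sigma_i^2$. Under SVS with $\lambda>0$ and $k>s$, it holds that $\mathbb Ed=WJ^\top r$ for a symmetric matrix $W$ with

$$W\succeq(\Sigma+\mu I)^{-1},\qquad\mu=\frac{k\lambda+T_s}{k-s}.$$

Moreover,

$$\mathbb E\|d\|^2\le\frac{\|r\|^2}{\lambda},\qquad\mathbb E\|Jd\|^2\le\min\Big\{k,\ s+\frac{T_s}\lambda\Big\}\|r\|^2.$$

The expectation formula is the continuous version of Lemma 4.1 of Goldshlager, Hu & Lin (2026). The bound on $W$ parallels Dereziński & Yang (2024); see also Belhadji et al. (2020) for continuous volume sampling. The second-moment bounds are what allow a constant step size as the Jacobian degenerates.

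Near the solution $T_s=O(\varepsilon)$. Once $k>s$, the effective damping $\mu$ caused by subsampling therefore vanishes as fast as the error.

**Theorem 6.2 (Convergence under SVS).** Let Assumption 3.1 hold and let $k\ge s+1$. Define

$$\chi=\rho K,\qquad D=2+\frac{\chi(k+\chi)}{k-s},\qquad\gamma=1+\min\{k,\ s+\kappa\chi\}.$$

Then SNG with SVS, $\lambda=\rho\|r\|$ and $0<\eta\le1/(4\kappa D\gamma)$ converges linearly at $\bar\theta$ with rate $\eta/(16\kappa D)$.

For fixed $\chi$, taking $k=2s$ and the largest allowed step size gives $O(\kappa^2s)$ iterations per digit of accuracy. For $k\le s$, the SVS density is bounded near $\bar\theta$ uniformly in $\lambda\ge0$ (Appendix D). Theorem 5.1(i) then applies, so under Assumption 3.2 the threshold $s+1$ is sharp for every loss.

Independent samples also suffice, at the price of a larger but fixed mini-batch.

**Theorem 6.3 (Convergence under i.i.d. sampling).** Let Assumptions 3.1 and 3.2 hold, and suppose $\|r\|_{L^4}\le\Lambda\varepsilon(\theta)$ near $\bar\theta$. Fix $0<\eta\le1/(32\kappa(2+\rho K))$. There are $k_0$ and $\alpha>0$, depending only on $(\eta,\kappa,\rho,K,\nu,q,M,\Lambda)$, such that SNG with i.i.d. sampling, $k\ge k_0$ and $\lambda=\rho\|r_S\|$ converges linearly at $\bar\theta$ with rate $\alpha$.

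By Lemma A.1(a), the fourth-moment condition holds for any quadratic loss whose Hessian is bounded from $L^\infty$ to $L^4$. The proofs for this section are in Appendix D.

## 7 Networks of Arbitrary Width

Let $\pi$ be uniform on $[-1,1]^m$ and write $\tilde x=(x,1)$. Consider the target

$$v^*(x)=\sum_{i=1}^{N_0}a_i^*\tanh(w_i^*\cdot\tilde x).$$

We assume that the $w_i^*\in\mathbb R^{m+1}$ are pairwise non-parallel and that no $w_i^*\cdot\tilde x$ is constant. Since $\tanh$ is odd, we may take $a_i^*>0$. The ansatz has width $N$ and mean-field scaling:

$$v_\theta(x)=\frac1N\sum_{j=1}^Na_j\tanh(w_j\cdot\tilde x),\qquad\theta=N^{-1/2}(a_j,w_j)_{j\le N}.$$

Let $\bar\theta$ be a solution that duplicates neurons. That is, for a partition $I_1,\dots,I_{N_0}$ of $\{1,\dots,N\}$,

$$\bar w_j=w_i^*\quad(j\in I_i),\qquad\frac1N\sum_{j\in I_i}\bar a_j=a_i^*,\qquad0<a_-<\bar a_j<a_+.$$

**Proposition 7.1.** Assumptions 3.1 and 3.2 hold at $\bar\theta$ with $s=N_0(m+2)$. The constants $\rho,K,\nu,q,M$ depend only on $v^*$ and $a_\pm$. If $N>N_0$, then $\bar\theta$ is singular.

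The proof is in Appendix E. For least squares, the critical sample size is therefore the number of parameters of the *target* plus one, at every width $N>N_0$. Above it the rate is independent of $N$, so $k/n$ can be arbitrarily small.

## Conclusions

At a singular solution with quartic growth, SNG converges linearly exactly when its mini-batch exceeds the rank of the Jacobian. This gives an exponential separation from SGD that the linearized model cannot show. It also gives a rigorous setting in which a very small mini-batch trains a very large network to arbitrary precision.

The results are local, and the neighborhood of convergence may shrink with the width. The rate that our proof gives in Theorem 4.1 can be exponentially small in $s$, whereas that of Theorem 6.2 is polynomial. Quartic growth also excludes higher-order singularities, such as those that can arise from duplicate neurons of opposite signs. Finding the thresholds for these singularities remains open. So does the question of whether momentum methods such as SPRING, which are not row-space methods, can lower the threshold.

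## Appendix A: Preliminary Lemmas

In the proofs of the convergence theorems, $c$ and $C$ denote positive constants depending only on the parameters listed in the theorem. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to\bar\theta$ with $\varepsilon=\varepsilon(\theta)>0$. They denote deterministic bounds, valid for almost every mini-batch, and may depend on the whole problem.

We use Andréief's identity: for $f_a,g_a\in L^2(\pi)$ and independent $x_1,\dots,x_j\sim\pi$,

$$\mathbb E\big[\det(f_b(x_a))\det(g_b(x_a))\big]=j!\,\det(\langle f_a,g_b\rangle).\tag{3}$$

Given $\theta$, let $\theta^*$ be a nearest solution, and set

$$e=\theta-\theta^*,\quad V=\|e\|^2\le K\varepsilon,\quad\Delta=v_\theta-v^*,\quad J^*=J(\theta^*),\quad\mathcal U=\operatorname{range}J^*.$$

Let $e_R$ be the component of $e$ orthogonal to $\ker J^*$. Define $\delta=(e+e_R)/2$, so that $\|\delta\|^2\le V$.

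**Lemma A.1 (Local geometry).** Under Assumption 3.1:

- **(a)** $\|\nabla_\theta v_\theta(x)-\nabla_\theta v_{\theta^*}(x)\|\le\rho\sqrt V$, $\ \|\Delta-J^*e\|_\infty\le\rho V/2$, and $\|\Delta\|_\infty\le C\varepsilon$ with $C=C(\rho,K,\nu)$.
- **(b)** $\|e_R\|=O(\varepsilon)$ and $\|\Delta-J\delta\|_\infty=o(\varepsilon)$.
- **(c)** $\operatorname{dist}_{L^2}(\Delta,\mathcal U)\ge V/K-o(\varepsilon)$.

*Proof.* (a) The first two bounds are Taylor's theorem. The second gives $\|J^*e\|\le(1+\rho K/2)\varepsilon$. The third then follows from $\|J^*e\|_\infty\le\nu\|J^*e\|$.

(b) The pseudoinverse of $J^*$ is uniformly bounded, so $\|e_R\|=O(\varepsilon)$. With $Q=\nabla^2_\theta v_{\theta^*}(x)$, uniformly in $x$,

$$\Delta=J^*e+\tfrac12Q[e,e]+o(V),\qquad J\delta=J^*\delta+Q[e,\delta]+o(V).$$

Since $J^*\delta=J^*e$, we get $J\delta-\Delta=\frac12Q[e,e_R]+o(V)=o(\varepsilon)$.

(c) Let $z=(J^*)^+\Delta$, so that $\|z\|=O(\varepsilon)$. Then $v_{\theta-z}-v^*=\Delta-J^*z+o(\varepsilon)$, which has norm $\operatorname{dist}(\Delta,\mathcal U)+o(\varepsilon)$. Also

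$$\operatorname{dist}(\theta-z,\Theta^*)^2\ge V-2\sqrt V\|z\|=V-o(\varepsilon).$$

Apply the growth condition at $\theta-z$. ∎

**Lemma A.2 (From drift to linear convergence).** Let $b\in(0,1]$ and $c_0\in(0,1)$. Suppose that, for all $\theta$ in a ball $U_1$ about $\bar\theta$, a function $\Phi$ and the next iterate $\theta^+$ satisfy

$$c\varepsilon^b\le\Phi(\theta)\le C\varepsilon^b,\qquad\mathbb E\big[\Phi(\theta^+)\mathbf 1_{\theta^+\in U_1}\big]\le(1-c_0)\Phi(\theta),\qquad\mathbb E\|\theta^+-\theta\|^2\le C\varepsilon.$$

Then the method converges linearly at $\bar\theta$ with rate $c_0/2$.

*Proof.* We may take $U\subseteq U_1$. Let $t_*$ be the first exit time from $U$. By induction,

$$\mathbb E[\varepsilon_t^b\mathbf 1_{t<t_*}]\le C(1-c_0)^t\varepsilon_0^b.$$

By Markov's inequality and a union bound, the probability that $\varepsilon_t>B(1-c_0/2)^t\varepsilon_0$ for some $t<t_*$ is at most

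$$CB^{-b}\sum_{t\ge0}\Big(\frac{1-c_0}{1-c_0/2}\Big)^t.$$

This is at most $p/2$ for large $B$.

Let $L=\sum_{t<t_*}\|\theta_{t+1}-\theta_t\|$. Subadditivity of $x^b$ and Jensen's inequality give

$$\mathbb EL^b\le C\sum_t\big(\mathbb E[\varepsilon_t^b\mathbf 1_{t<t_*}]\big)^{1/2}=O(\varepsilon_0^{b/2}).$$

If $U_0$ is small, leaving $U$ requires $L$ to exceed half the radius of $U$, and this has probability at most $p/2$. ∎

**Lemma A.3.** Under Assumption 3.2, $\mathbb E_{S\sim\pi^k}X(S)^q\le2M$ for all $k\ge s$.

*Proof.* Take $j=\lfloor k/s\rfloor$ disjoint blocks $S_1,\dots,S_j$ of $s$ samples each. Since $js/k\ge1/2$,

$$X(S)^{-2}\ge\frac1{2j}\sum_iX(S_i)^{-2}.$$

Convexity of $x^{-q/2}$ gives $X(S)^q\le2^{q/2}j^{-1}\sum_iX(S_i)^q$. ∎

**Proof of Proposition 3.3.** Choose $E\in\mathbb R^{n\times s}$ with $J(\bar\theta)E$ injective. Put $F_\theta(S)=\det(J_S(\theta)E)$ for $S\in\Omega^s$. For nearby solutions $\theta^*$, the columns of $J(\theta^*)E$ span $\operatorname{range}J(\theta^*)$. Cramer's rule therefore gives $X(S)\le C/|F_{\theta^*}(S)|$.

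By (3), the analytic function $F_{\bar\theta}$ is not identically zero. At every point of the cube $\Omega^s$, some directional derivative of finite order is therefore nonzero. By compactness, there is $j_0\ge1$ and a finite cover of $\Omega^s$ by balls with the following property. On each ball, one directional derivative of $F_\theta$ of order at most $j_0$ is bounded away from zero, uniformly for $\theta$ near $\bar\theta$.

If $|\varphi^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|\varphi|\le t\}$ has measure at most $C_j(t/c)^{1/j}$ (Carbery et al., 1999). Fubini's theorem now gives $\mathbb P(|F_\theta(S)|\le t)\le Ct^{1/j_0}$. Any $q<1/j_0$ works. ∎

## Appendix B: Proofs for Convergence above the Threshold

**Proof of Theorem 4.1.** Here $r=\Delta$. Put

$$y=(J_SJ_S^\top+\lambda I)^{-1}r_S,\qquad G=r_S^\top y=\|d\|^2+\lambda\|y\|^2,$$

with $y=0$ if $r_S=0$. The damping rule and Lemma A.1(a) give

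$$\|y\|\le1/\ell,\qquad\lambda\le C\varepsilon,\qquad\|d\|^2\le G\le C\varepsilon.\tag{4}$$

In particular, $\theta^+$ stays in the ball of Assumption 3.1 when $\theta$ is close to $\bar\theta$. Let $V^+$ and $\varepsilon^+$ denote the squared distance and the error at $\theta^+$.

*Step 1: the distance.* We have $e=2\delta-e_R$ and $d=J_S^\top y$. By Lemma A.1(b) and (4),

$$\langle d,e\rangle=2y^\top(J\delta)_S-\langle d,e_R\rangle=2G+o(\varepsilon).$$

Hence

$$V^+\le\|e-\eta d\|^2\le V-\eta(4-\eta)G+o(\varepsilon).\tag{5}$$

Since $\langle d,e\rangle\le(G+V)/2$, we also obtain

$$G\le V+o(\varepsilon).\tag{6}$$

*Step 2: the error.* Let $f=r-Jd$. Then $f_S=\lambda y$, so (4) and (6) give

$$\|f_S\|\le\sqrt{\lambda G}\le C\sqrt{\varepsilon V}+o(\varepsilon).$$

By Lemma A.1(a), the function $u=J^*(e-d)\in\mathcal U$ satisfies

$$\|f-u\|_\infty\le\rho V/2+\rho\sqrt V\|d\|\le C\sqrt{\varepsilon V}.$$

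Using $\|u\|\le X\|u_S\|$ with $X=X(S)$, we conclude that $\|f\|\le(1+X)(C\sqrt{\varepsilon V}+o(\varepsilon))$.

Now $v_{\theta^+}-v^*$ equals $(1-\eta)\Delta+\eta f$, up to a Taylor remainder of norm at most $\rho\eta^2G/2$. By (6) and $V\le K\varepsilon$,

$$\varepsilon^+\le|1-\eta|\,\varepsilon+(1+X)\big(C\sqrt{\varepsilon V}+o(\varepsilon)\big).\tag{7}$$

*Step 3: the extra sample.* Let $w\in\mathbb R^k$ be the component of $r_S$ orthogonal to $\operatorname{range}J_S^*$. Then $w^\top r_S=\|w\|^2$ and $\|J_S^\top w\|\le\rho\sqrt V\|w\|$. By the Cauchy–Schwarz inequality,

$$\|w\|^4\le G\cdot w^\top(J_SJ_S^\top+\lambda I)w\le C\varepsilon\,G\|w\|^2.$$

Thus $G\ge c\|w\|^2/\varepsilon$.

Let $u_1,\dots,u_s$ be an orthonormal basis of $\mathcal U$. Since $k\ge s+1$, we can form the square matrix $Y$ with rows

$$\big(u_1(x_i),\dots,u_s(x_i),r(x_i)\big),\qquad i=1,\dots,s+1.$$

Column operations replace its last column by the first $s+1$ entries of $\sqrt k\,w$. Hadamard's inequality and $\|u_j\|_\infty\le\nu$ then give $(\det Y)^2\le C\|w\|^2$. On the other hand, (3) gives

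$$\mathbb E(\det Y)^2=(s+1)!\operatorname{dist}(r,\mathcal U)^2.$$

With Lemma A.1(c), we obtain

$$\mathbb EG\ge cV^2/\varepsilon-o(\varepsilon).\tag{8}$$

*Step 4: the Lyapunov function.* Let $\xi=V/\varepsilon\in(0,K]$. By (5) and (8),

$$\mathbb EV^+\le\varepsilon\big(\xi(1-c\xi)+o(1)\big),$$

where we may assume $cK\le1$. Jensen's inequality and subadditivity of $x^q$ give

$$\mathbb E(V^+)^q\le V^q+\varepsilon^q\big(-c_1\xi^{1+q}+o(1)\big).$$

Put $c_2=1-|1-\eta|^q>0$. By (7) and Lemma A.3,

$$\mathbb E(\varepsilon^+)^q\le\varepsilon^q\big(1-c_2+C_1\xi^{q/2}+o(1)\big).$$

Choose $\xi_0,\beta>0$ so that

$$C_1\xi_0^{q/2}=c_2/2,\qquad\beta C_1K^{q/2}=c_1\xi_0^{1+q},$$

and let $\Phi=V^q+\beta\varepsilon^q$. Treating $\xi\le\xi_0$ and $\xi>\xi_0$ separately, we find

$$-c_1\xi^{1+q}-\beta c_2+\beta C_1\xi^{q/2}\le-\beta c_2/2.$$

On a small enough ball, therefore,

$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)-\frac{\beta c_2}4\varepsilon^q\le\Big(1-\frac{\beta c_2}{4(K^q+\beta)}\Big)\Phi(\theta).$$

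Since $\beta\varepsilon^q\le\Phi\le(K^q+\beta)\varepsilon^q$, Lemma A.2 and (4) complete the proof. ∎

**Proof of Corollary 4.2.** Suppose $\zeta\le\omega\varepsilon$ with $\omega\le1$, so that $\|r-\Delta\|_\infty\le\omega\varepsilon$. Then (4) still holds. Each use of Lemma A.1 with $r$ in place of $\Delta$ gains an error of at most $\omega\varepsilon$, and the expansion of $v_{\theta^+}-v^*$ gains the term $\eta(\Delta-r)$.

Consequently (5)–(8) hold with $o(\varepsilon)$ replaced by $o(\varepsilon)+C\sqrt\omega\,\varepsilon$. For a small fixed $\omega$, Step 4 absorbs this change. Set $A=1/\omega$, and repeat the proof of Lemma A.2 with the process also stopped when $\varepsilon_t\le A\zeta$. ∎

## Appendix C: Proof of the Lower Bound

**Proof of Theorem 5.1.** In this appendix, constants may depend on the problem, $k$, $\Lambda$ and $h$, but not on $\tau$, $R$ or $T$. Let $\bar J=J(\bar\theta)$, and let $\bar\sigma>0$ be its $s$-th singular value. For $z=\theta-\bar\theta$, Taylor's theorem gives

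$$\bar\sigma\|(I-P)z\|\le\varepsilon(\theta)+\rho\|z\|^2/2.\tag{9}$$

Choose $U$ so small that, on the ball $U'$ of twice its radius, Assumption 3.1 and the density bound hold and (9) implies

$$\|z\|\le C_0\big(\varepsilon(\theta)+\|Pz\|\big).\tag{10}$$

*Step 1: the kernel component must move.* There is $c_0\in(0,1)$ such that, for small $\tau$, every $\theta^*\in\Theta^*\cap U'$ satisfies

$$\|P(\theta^*-\bar\theta)-\tau Ph\|\ge2c_0\tau.$$

Otherwise there would be solutions $\bar\theta+z_j\in U'$ and $\tau_j\downarrow0$ with $Pz_j/\tau_j\to Ph$. Then (10) gives $z_j=O(\tau_j)$, and (9) gives $(I-P)z_j=O(\tau_j^2)$. Hence $Ph\in\mathcal T$, a contradiction.

A nearest solution to any point of $U$ lies in $U'$. By the growth condition, for $\theta\in U$,

$$\|Pz-\tau Ph\|\le c_0\tau\quad\Longrightarrow\quad\varepsilon(\theta)\ge c_0^2\tau^2/K.\tag{11}$$

We take $c=c_0^2/(2K)$.

*Step 2: each step moves it very little.* Write $z_j=\theta_j-\bar\theta$ and $d_j=\theta_j-\theta_{j+1}$. Call $j$ *admissible* if $\theta_i\in U$ and $\varepsilon_i\le R$ for all $i\le j$.

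Suppose that $j+1$ is admissible and $\|Pz_j-\tau Ph\|\le c_0\tau$. Then $\|z_j\|\le3C_0R$ by (10). Since $P\bar J_{S_j}^\top=0$ almost surely,

$$\|Pd_j\|\le\rho\|z_j\|\|y_j\|\le C_1R\|y_j\|,\qquad C_1=3\rho C_0.\tag{12}$$

Define $Z_j=1/\sigma_k(\bar J_{S_j})$ in case (i), where $\sigma_k$ is the $k$-th singular value, and $Z_j=\|r_{S_j}\|/R$ in case (ii). We claim that, if $RZ_j$ is below a small constant, then

$$\|Pd_j\|\le CR^2Z_j.\tag{13}$$

In case (ii) this follows directly from (12). In case (i),

$$\|d_j\|\ge(Z_j^{-1}-C_1R)\|y_j\|\ge\|y_j\|/(2Z_j),$$

so (12) gives $\|Pd_j\|\le2C_1RZ_j\|d_j\|$. Applying (10) to $z_{j+1}$ gives $\|d_j\|\le6C_0R+C_0\|Pd_j\|$. For small $RZ_j$, these two inequalities yield $\|d_j\|\le12C_0R$, and (13) follows.

*Step 3: moments.* When $j$ is admissible, the conditional expectation of $Z_j^q$ given the past is at most $C$. In case (ii) this follows from $\|r\|\le\varepsilon_j\le R$ and the density bound.

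In case (i), the density bound reduces the claim to $S\sim\pi^k$. Extend $S$ to $S'\sim\pi^s$. Deleting rows from a matrix of full row rank cannot decrease its smallest singular value, so

$$\sigma_k(\bar J_S)\ge\sigma_s(\bar J_{S'})\ge\bar\sigma/X(S').$$

Assumption 3.2 gives the claim.

*Step 4: conclusion.* Let $Z$ be the sum of $Z_j$ over admissible $j<T$. By subadditivity, $\mathbb EZ^q\le CT$. For a small constant $c_1$, Markov's inequality shows that $Z\le c_1\tau/R^2$ outside an event of probability $CT(R^2/\tau)^q$.

When this bound on $Z$ holds, every admissible $j<T$ has $RZ_j\le c_1$. Induction using (13) gives

$$\|Pz_t-\tau Ph\|\le CR^2Z\le c_0\tau$$

for every admissible $t\le T$. By (11), $\varepsilon_t>c\tau^2$ for all such $t$, which proves the probability bound.

Finally, $\varepsilon_0=O(\tau)$. Linear convergence would make the event in the theorem have probability at least $1/2$ with $R=O(\tau)$ and $T=O(\log(1/\tau))$. This contradicts the bound as $\tau\to0$. ∎

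## Appendix D: Proofs for General Losses

For a square matrix $\Gamma$, let $p_j(\Gamma)$ be the coefficient of $z^j$ in $e^{k\lambda z}\det(I+z\Gamma)$. For linear maps $F,F':\mathbb R^N\to L^2(\pi)$,

$$\mathbb E_{S\sim\pi^k}\det(\lambda I+F_SF_S'^\top)=\frac{k!}{k^k}\,p_k(F'^\top F).\tag{14}$$

To see this, expand the left side in principal minors. By the Cauchy–Binet formula and (3), each minor of order $j$ has expectation $j!\,k^{-j}$ times the sum of the principal minors of order $j$ of $F'^\top F$.

For $k\le s$ and $\theta$ near $\bar\theta$, (14) shows that the SVS normalizing constant is at least $c(1+\lambda^k)$. The determinant is at most $(C+\lambda)^k$. This proves the density bound used after Theorem 6.2.

**Proof of Lemma 6.1.** Rotate the parameters so that $\Sigma$ is diagonal. Put $g=J^\top r$, let $\Sigma_{-i}$ omit the $i$-th row and column, and define

$$w_i=p_{k-1}(\Sigma_{-i})/p_k(\Sigma).$$

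*The mean.* In (14), take $F'=J$ and let $F$ be $J$ with $tr$ added to its $i$-th column. The determinant equals $\det(J_SJ_S^\top+\lambda I)(1+td_i)$. Comparing coefficients of $t$ gives $\mathbb Ed_i=w_ig_i$. Thus $W=\operatorname{diag}(w_i)$.

Factoring and differentiating the generating function give

$$p_k(\Sigma)=p_k(\Sigma_{-i})+\sigma_i^2p_{k-1}(\Sigma_{-i}),\tag{15}$$

$$kp_k(\Sigma)=k\lambda p_{k-1}(\Sigma)+\sum_i\sigma_i^2p_{k-1}(\Sigma_{-i}).\tag{16}$$

It follows that

$$\sigma_i^2w_i\le1,\qquad\sum_i\sigma_i^2w_i\le k,\qquad w_i\le\frac{p_{k-1}(\Sigma)}{p_k(\Sigma)}\le\frac1\lambda.\tag{17}$$

In (16), bound each of the first $s$ summands by $p_k(\Sigma)$ and each remaining one by $\sigma_i^2p_{k-1}(\Sigma)$. This gives $p_k(\Sigma)/p_{k-1}(\Sigma)\le\mu$. The same bound holds for $\Sigma_{-i}$, whose spectral tail is no larger. By (15), $1/w_i\le\sigma_i^2+\mu$.

*The second moments.* Let $\Gamma$ be the Gram matrix of $[J\ \ r]$. Then

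$$\det(I+z\Gamma)-\det(I+z\Sigma)=z\det(I+z\Sigma)\,\big\langle r,(I+zJJ^\top)^{-1}r\big\rangle.$$

Expanding $r$ in eigenvectors of $JJ^\top$ shows that this polynomial is bounded coefficientwise by $z\|r\|^2\det(I+z\Sigma)$. Write $A=J_SJ_S^\top+\lambda I$. The matrix determinant lemma and (14) give

$$\mathbb E_{\pi^k}\big[\det(A)\,r_S^\top A^{-1}r_S\big]\le\frac{k!}{k^k}\,p_{k-1}(\Sigma)\|r\|^2.\tag{18}$$

Since $\|d\|^2\le r_S^\top A^{-1}r_S$, (17) and (18) give $\mathbb E\|d\|^2\le\|r\|^2/\lambda$.

Next let $a$ be the $i$-th column of $J_S$, and put $A_i=A-aa^\top$. By the Sherman–Morrison formula and the Cauchy–Schwarz inequality,

$$\det(A)\,d_i^2=\det(A_i)\frac{(a^\top A_i^{-1}r_S)^2}{1+a^\top A_i^{-1}a}\le\det(A_i)\,r_S^\top A_i^{-1}r_S.$$

Applying (18) with the $i$-th column of $J$ removed gives $\mathbb Ed_i^2\le w_i\|r\|^2$. Therefore $\mathbb E\|Jd\|^2\le\|r\|^2\sum_i\sigma_i^2w_i$, and (17) completes the proof. ∎

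For the two remaining proofs, write $f=\mathcal L(v_\theta)$ and $g=J^\top r$. Smoothness and strong convexity give

$$\frac\varepsilon\kappa\le\|r\|\le\varepsilon,\qquad\|r\|^2\le2f\le\varepsilon^2\le2\kappa f,\qquad\langle r,\Delta\rangle\ge f+\frac{\varepsilon^2}{2\kappa}.$$

By Lemma A.1(b), near $\bar\theta$ we have $\langle g,\delta\rangle\ge f$ and $\|J\delta\|^2\le2\varepsilon^2$. The Cauchy–Schwarz inequality then gives, for every $\mu>0$,

$$g^\top(\Sigma+\mu I)^{-1}g\ge\frac{\langle g,\delta\rangle^2}{\|J\delta\|^2+\mu\|\delta\|^2}\ge\frac f{2\kappa(2+\mu K/\varepsilon)}.\tag{19}$$

The function $\sqrt{\mathcal L}$ is $2^{-1/2}$-Lipschitz. Let $U_1$ be a small ball about $\bar\theta$. If $\theta,\theta^+\in U_1$, then

$$\sqrt{f^+}\le\Big(f-\eta\langle g,d\rangle+\frac{\eta^2}2\|Jd\|^2\Big)^{1/2}+\frac{\rho\eta^2}{2\sqrt2}\|d\|^2.\tag{20}$$

**Proof of Theorem 6.2.** Since $J^*$ has rank $s$, the Eckart–Young theorem gives

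$$T_s\le\|J-J^*\|_{\mathrm{HS}}^2\le\rho^2K\varepsilon.$$

With $\lambda=\rho\|r\|$, this implies $2+\mu K/\varepsilon\le D$ and $T_s/\lambda\le\kappa\chi$. Lemma 6.1 and (19) now give

$$\mathbb E\langle g,d\rangle\ge\frac f{2\kappa D},\qquad\mathbb E\|Jd\|^2\le2(\gamma-1)f,\qquad\rho\,\mathbb E\|d\|^2\le\sqrt{2f}.$$

By (20), Jensen's inequality and $\sqrt{1+x}\le1+x/2$,

$$\mathbb E\big[\sqrt{f^+}\,\mathbf 1_{\theta^+\in U_1}\big]\le\Big(1-\frac\eta{4\kappa D}+\frac{\gamma\eta^2}2\Big)\sqrt f\le\Big(1-\frac\eta{8\kappa D}\Big)\sqrt f.$$

Apply Lemma A.2 with $\Phi=\sqrt f$. ∎

**Proof of Theorem 6.3.** Put

$$\bar\lambda=\rho\|r\|,\qquad A=\Sigma+\bar\lambda I,\qquad\bar d=A^{-1}g,\qquad D=2+\rho K,$$

and write $\|w\|_A^2=w^\top Aw$. Then $\|\bar d\|_A\le\|r\|$, and (19) gives $\langle g,\bar d\rangle\ge f/(2\kappa D)$. Call $S$ *good* if $\|d-\bar d\|_A\le\|r\|/(8\kappa D)$.

*Good mini-batches contract.* For a good $S$ we have $\langle g,d\rangle\ge f/(4\kappa D)$ and $\|d\|_A^2\le2\|r\|^2$. If $\theta^+\in U_1$, then (20) gives

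$$\sqrt{f^+}\le\Big(1-\frac\eta{8\kappa D}+2\eta^2\Big)\sqrt f\le\Big(1-\frac\eta{16\kappa D}\Big)\sqrt f.$$

*Most mini-batches are good.* Since $V\le C\bar\lambda$, Lemma A.1(a) gives, for every $w$,

$$\|Jw\|_\infty\le\nu\|Jw\|+(\nu+1)\rho\sqrt V\|w\|\le C\|w\|_A.$$

Hence $\|A^{-1/2}\nabla_\theta v_\theta(x)\|\le C$ almost everywhere. The three quantities

$$A^{-1/2}(J_S^\top J_S-\Sigma)A^{-1/2},\qquad\frac{A^{-1/2}(J_S^\top r_S-g)}{\|r\|},\qquad\frac{\|r_S\|^2}{\|r\|^2}-1$$

are centered i.i.d. averages with mean squared Frobenius norm at most $C/k$. For the last one we use the fourth-moment hypothesis.

We have $d=(J_S^\top J_S+\lambda I)^{-1}J_S^\top r_S$ and $\bar\lambda A^{-1}\preceq I$. So $S$ is good whenever all three quantities are below a small constant in norm. By Chebyshev's inequality, $S$ is bad with probability at most $C/k$.

*Bad mini-batches do limited damage.* We always have $\|J_Sd\|\le\|r_S\|$ and $\|d\|^2\le\|r_S\|/\rho$. Hence $\|(J-J^*)d\|_\infty\le C(\varepsilon+\|r_S\|)$. Using $\|J^*d\|\le X\|J_S^*d\|$, we obtain, when $\theta^+\in U_1$,

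$$\varepsilon^+/\varepsilon\le CY,\qquad Y=(1+X)(1+\|r_S\|/\varepsilon).$$

An orthonormal basis of $\mathcal U$ satisfies $\sum_iu_i(x)^2\le\nu^2$ almost everywhere, so $s\le\nu^2$. For $k\ge\nu^2$, Lemma A.3 and the Cauchy–Schwarz inequality give $\mathbb EY^{q/2}\le C$.

Let $\Phi=f^{q/8}$, which is comparable to $\varepsilon^{q/4}$. A second application of Cauchy–Schwarz, on the bad event, yields

$$\mathbb E\big[\Phi(\theta^+)\mathbf 1_{\theta^+\in U_1}\big]\le\Big[\Big(1-\frac\eta{16\kappa D}\Big)^{q/4}+\frac C{\sqrt k}\Big]\Phi(\theta).$$

For $k\ge k_0$ the bracket is at most $1-c$. Since $\mathbb E\|d\|^2\le\varepsilon/\rho$, Lemma A.2 applies. ∎

## Appendix E: Proof for Two-Layer Networks

**Proof of Proposition 7.1.** The Hessian of $v_\theta(x)$ is block diagonal. With our scaling, its blocks are the Hessians of $(a,w)\mapsto a\tanh(w\cdot\tilde x)$. Thus $\rho$ depends only on $m$ and $a_+$.

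*Linear independence.* Write $t_i=w_i^*\cdot\tilde x$. Suppose polynomials $p_{i0},p_{i1},p_{i2}$ in $x$ satisfy

$$\sum_i\big(p_{i0}\tanh t_i+p_{i1}\tanh't_i+p_{i2}\tanh''t_i\big)=0$$

on the cube. The identity extends meromorphically to $\mathbb C^m$.

The poles of the $i$-th term lie on the infinitely many parallel hyperplanes $t_i\in\sqrt{-1}\,\pi(\mathbb Z+\frac12)$. No two indices share such a hyperplane, because the $w_i^*$ are non-parallel. The third-order poles force $p_{i2}$ to vanish on all of these hyperplanes, so $p_{i2}=0$. The poles of order two and one then give $p_{i1}=p_{i0}=0$.

*Quartic growth.* We expand around each target neuron, as is customary in local teacher–student analyses (see Zhou et al., 2021). For $j\in I_i$ put $z_j=w_j-w_i^*$, and define

$$A_i=\frac1N\sum_{j\in I_i}a_j-a_i^*,\qquad b_i=\frac1N\sum_{j\in I_i}a_jz_j,\qquad Q_i=\frac1N\sum_{j\in I_i}a_jz_jz_j^\top.$$

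Near $\bar\theta$ all $a_j$ lie in $(a_-,a_+)$, so $Q_i\succeq0$. Taylor's theorem gives

$$v_\theta-v^*=\sum_i\Big(A_i\tanh t_i+(b_i\cdot\tilde x)\tanh't_i+\tfrac12(\tilde x^\top Q_i\tilde x)\tanh''t_i\Big)+O\Big(\max_j\|z_j\|\sum_i\operatorname{tr}Q_i\Big).$$

By linear independence and the equivalence of norms in finite dimensions, near $\bar\theta$,

$$\varepsilon(\theta)\ge c\sum_i\big(|A_i|+\operatorname{tr}Q_i\big),\tag{21}$$

where $c$ depends only on $v^*$.

For $j\in I_i$, replace $w_j$ by $w_i^*$ and $a_j$ by $a_ja_i^*/(a_i^*+A_i)$. This produces a solution whose squared distance from $\theta$ is at most

$$\sum_i\Big(\frac{\operatorname{tr}Q_i}{a_-}+\frac{a_+A_i^2}{a_i^*+A_i}\Big).$$

By (21), near $\bar\theta$ this is at most $K\varepsilon(\theta)$, with $K$ depending only on $v^*$ and $a_\pm$.

*Rank and singularity.* By (21), $\Theta^*$ coincides near $\bar\theta$ with the affine space on which all $z_j$ and $A_i$ vanish. This space has dimension $N-N_0$. At each of its points near $\bar\theta$,

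$$\operatorname{range}J=\operatorname{span}\{\tanh t_i,\ \tilde x_l\tanh't_i:\ i\le N_0,\ l\le m+1\}.$$

This range has dimension $s=N_0(m+2)$ and depends only on $v^*$. Assumption 3.2 holds by Proposition 3.3, and $\nu,q,M$ can be chosen to depend only on this range.

Finally, $\ker J(\bar\theta)$ has dimension $(N-N_0)(m+2)$. When $N>N_0$, this exceeds $\dim\mathcal T=N-N_0$, so $\bar\theta$ is singular. ∎
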